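\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\err}{\mathrm{err}}

\title{Agent Behavior Prediction Long Before Mixing:\\ Generalization Bounds from Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform that learns from $N$ interacting agents wants to know how a prediction model or a mechanism will perform in the long run. For general agent dynamics, existing guarantees need a log at least as long as the mixing time or the number of joint states, and both can be exponential in $N$. We show that they can be replaced by the \emph{memory} of the system, the number $\kappa$ of messages that its dynamics can reliably retain. Our main tool is a perturbation theorem for arbitrary finite ergodic Markov chains. A relative error $\epsilon$ in the transition probabilities moves the stationary distribution by $O(\epsilon\kappa\log\tau)$, where $\tau$ is the mixing time, and this order is optimal. We deduce a generalization bound for the joint learning of mechanisms and behavior models. It holds for all mechanisms and losses at once and contains no mixing time. If the platform broadcasts one of $q$ signals and each agent forgets its past at rate $\lambda\ge q^{-1/2}$, the minimax number of rounds is $N^{1+\ln q/\ln(1/\lambda)+o(1)}$. With unrestricted private feedback it is exponential in $N$.
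\end{abstract}

\section{Introduction}

Advertisers, crowd workers and app developers react to the feedback that a platform gives them, and that feedback depends on what all of them did before. Tian et al.\ \cite{tian} modeled such data as a Markov chain in random environments (MCRE) and studied \emph{agent behavior prediction} (ABP). They proved that the empirical risk of a predictor converges uniformly to its stationary risk. They left open the generalization analysis of \emph{joint learning}, in which the platform chooses its mechanism together with its predictor.

Both problems ask for a forecast of the long run from a finite log. This paper studies how long the log must be when there are many agents.

\subsection{An Example of ABP}\label{example}

Let an odd number $N$ of advertisers bid low ($0$) or high ($1$). Each is independently told the current majority bid, correctly with probability $3/4$, and copies what it is told with probability $3/4$. This system satisfies the assumptions of \cite{tian}. Each advertiser follows the majority with probability $5/8$, so by Hoeffding's inequality the majority changes with probability at most $e^{-N/32}$ per round.

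Let the loss be the fraction of mispredicted bids. Predictor $f_1$ always says ``high''. Predictor $f_2$ says that everyone except advertiser 1 will follow the majority. Their stationary risks are $1/2$ and $3/8+1/(4N)$. If the majority is high throughout the log, the two differ only on advertiser 1, where $f_1$ is better. So on a stationary log of $T$ rounds, empirical risk minimization (ERM) selects $f_1$ with probability at least $\frac12-Te^{-N/32}-e^{-T/32}$. It needs exponentially many rounds to become reliable. Our results show that another method needs only $O(N^3\log N)$ rounds here, even though its log typically shows just one of the two regimes.

\subsection{Generalization Analysis for Joint Learning}

The method is to fit each agent's response rule and then evaluate mechanisms and predictors in the fitted system, as proposed by He et al.\ \cite{he}. Fitting the rules is easy. The difficulty is that the long run is determined by rare transitions between regimes, so small errors have an exponentially long time in which to accumulate. We show that their accumulation is limited by the amount of information that the system can store.

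\subsection{Related Work}

The bound of \cite{tian} uses the blocking method of Yu \cite{yu} and needs a log longer than the mixing time. Li et al.\ \cite{li} analyzed joint learning, with bounds that depend on the size, a minorization constant and a condition number of the joint chain. Reinforcement learning in factored models removes the dependence on the number of joint states, but pays polynomially for the mixing time or horizon \cite{kk,ovr}. Agnostic policy learning \cite{jia,minimax} uses episodes as long as the horizon to be evaluated.

Several works learn without mixing. Parameters and one-step predictions are treated in \cite{simchowitz,han}. For Glauber dynamics one can learn the stationary distribution itself \cite{bgs,gmm}, because reversibility gives an explicit formula for it. Agent dynamics have no such formula in general.

The closest results are perturbation bounds. An error $\epsilon$ in the transition matrix moves the stationary distribution by $O(\epsilon\tau)$ \cite{mitrophanov}. A relative error $\epsilon$ moves it by $O(\epsilon n)$ for a chain with $n$ states \cite{ocinneide}. See \cite{thiede} for entrywise refinements, \cite{zhang} for nearly uncoupled chains, and \cite{lwy,cheng} for related phenomena in tabular reinforcement learning. In our setting both $\tau$ and $n$ can be exponential. The idea that the information capacity of a noisy system limits its long-run complexity appears, for computation, in \cite{bsr}. To our knowledge, it has not been used to bound sensitivity or sample complexity.

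\subsection{Our Results}

First, we prove a perturbation theorem in which the number of states is replaced by the memory and the mixing time enters only through its logarithm (Theorem \ref{perturb}). It needs neither reversibility nor a decomposition into blocks, and it gives relative accuracy even for rare events.

Second, we derive a uniform convergence bound for joint learning from a single log (Theorem \ref{uniform}). The log need not be stationary, and the platform may retrain and change its mechanism while collecting it.

Third, we bound the memory of mechanisms that publish a signal and treat a few winners individually, as slot auctions do. Polynomially many rounds suffice for them (Theorem \ref{upper}). For purely public feedback with $q\lambda^2\ge1$, we prove that the exponent is exact. For unrestricted feedback, we prove that every method needs exponentially many rounds (Theorem \ref{lower}).

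\section{Joint Learning of Mechanisms and Behaviors}

In this section we describe the data and the learning algorithm.

\subsection{Agent Behaviors: Markov Chain in Random Environments}

We use the model of \cite{tian}. Each of $N$ agents has a finite behavior space $\BB$ and a finite feedback space $\HH$. Given the profile $b_t\in\BB^N$, the platform produces feedback $h_t\in\HH^N$. The agents then respond independently according to unknown rules $p_i$, so $b_{t+1}$ is drawn from $M_{h_t}(b_t,\cdot)$, where
\[
M_h(b,b')=\prod_{i=1}^N p_i(b'^{\,i}\mid b^i,h^i).
\]
A \emph{mechanism} is a known conditional distribution $\eta(h\mid b)$, whose randomness includes that of the i.i.d.\ users. A finite user factor with unknown distribution can be treated as one more agent, which ignores its past and its feedback. Under $\eta$, the profiles form a Markov chain with matrix
\[
P_\eta(b,b')=\sum_h\eta(h\mid b)M_h(b,b').
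\]

The log is $(b_1,h_1,\dots,b_T,h_T,b_{T+1})$. The profile $b_1$ is arbitrary, and the logged feedback may depend on the whole past. We make two assumptions, with $0<\sigma\le1/2$ and $\omega>0$.
\begin{itemize}
\item[(A.1)] Every entry of every $p_i$ is at least $\sigma$.
\item[(A.2)] In the log, given the history up to and including $b_t$, each $h_t^i$ takes each value in $\HH$ with probability at least $\omega$.
\end{itemize}
These are quantitative, per-agent counterparts of the assumptions in \cite{tian}. Our (A.1) is stronger than their irreducibility condition. Our (A.2) concerns only the log, and not the mechanisms to be evaluated. The example above satisfies both with $\sigma=\omega=1/4$.

\subsection{Learning the Behavior Model and the Mechanism}

By (A.1), each $P_\eta$ has a unique stationary distribution $\pi_\eta$. Let $l(\eta,f;h,b,b')\ge0$ be any loss, such as the error of a predictor $f$, lost revenue, or a combination of the two. The expected risk of the pair $(\eta,f)$ is
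\begin{equation}\label{risk}
\err(\eta,f)=\sum_{b,h,b'}\pi_\eta(b)\,\eta(h\mid b)\,M_h(b,b')\,l(\eta,f;h,b,b').
\end{equation}
For a fixed mechanism, this is the risk studied in \cite{tian}.

Let $\hat p_i$ be the empirical transition frequencies of agent $i$, with rows that were never observed set to uniform. Substituting $\hat p_i$ for $p_i$ defines $\hat M_h$, $\hat P_\eta$, a stationary distribution $\hat\pi_\eta$, and the \emph{plug-in risk} $\widehat{\err}(\eta,f)$. The algorithm minimizes the plug-in risk over the given class of pairs.

\section{Generalization Bounds for Joint Learning}

The generalization bound is Theorem \ref{uniform}. We reach it in three steps: (1) we define the memory of a Markov chain; (2) we show that memory controls the sensitivity of the stationary distribution; (3) we show that the fitted chain is close to the true one for all mechanisms at once. In this section $C$ denotes an absolute constant, which may change between statements. Table \ref{notation} lists the notation.

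\subsection{Measuring the Memory of a Markov Chain}

Let $P$ be a stochastic matrix on a finite set $X$. Let $\kappa(P,\delta)$ be the largest $n$ for which there are states $x_1,\dots,x_n$ and pairwise disjoint sets $A_1,\dots,A_n$ such that
\[
P(x_j,A_j)\ge1-\delta\qquad(j=1,\dots,n).
\]
Thus $\kappa(P^L,\delta)$ is the number of messages that can be written into the state and read back $L$ rounds later with error at most $\delta$. We combine the different reliabilities into the \emph{weighted memory}
\[
\K(P,J)=\sum_{i=1}^{\lceil\log_2J\rceil}2^i\,\kappa\bigl(P,2^{-2^i}\bigr),\qquad J\ge2.
\]
It satisfies
\begin{equation}\label{simple}
J\le\K(P,J)\le4J\,\kappa(P,1/4).
\end{equation}
In the example, $P$ has only two distinct rows, so $\kappa(P,1/4)\le2$.

We call a stochastic matrix $Q$ \emph{$\epsilon$-close} to $P$ if $Q(x,y)=0$ implies $P(x,y)=0$ and, for every $x$,
\[
\sum_{y:\,Q(x,y)>0}Q(x,y)\exp\left(\frac1\epsilon\left|\frac{P(x,y)}{Q(x,y)}-1\right|\right)\le3.
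\]
This holds in particular if $|P-Q|\le\epsilon Q$ entrywise. The mixing time is the least $\tau\ge1$ such that every row of $P^\tau$ is within $1/4$ of the stationary distribution in total variation.

\subsection{Perturbation Bound}

\begin{theorem}[Perturbation Theorem]\label{perturb}
Let $P$ be irreducible and aperiodic, with stationary distribution $\pi$ and mixing time $\tau$. Let $Q$ be $\epsilon$-close to $P$, with stationary distribution $\nu$. Let $\varphi:X\to[0,1]$ have mean $\mu=\E_\pi\varphi>0$, and let $J\ge\log_2(4\tau/\mu)$. If $C\epsilon\,\K(P,J)\le1$, then
\[
|\E_\nu\varphi-\mu|\le C\epsilon\,\K(P,J)\,\mu.
\]
Consequently, for every $\epsilon$, we have $\|\nu-\pi\|_{TV}\le4C\epsilon\,\kappa(P,1/4)\log_2(8\tau)$.
\end{theorem}

As in classical perturbation theory \cite{schweitzer}, we start from the Poisson equation. Any two rows of $P^n$ are within $2^{-\lfloor n/\tau\rfloor}$ in total variation. Hence $\sum_{n\ge0}(P^n\varphi-\mu)$ converges and has oscillation at most $2\tau$. Adding a constant gives a function
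\begin{equation}\label{poisson}
g:X\to[0,2\tau],\qquad g-Pg=\varphi-\mu.
\end{equation}
The usual argument bounds each jump of $g$ by $2\tau$. We show that the average jump is far smaller.

Write $\E_x$ for expectation over $Y\sim Q(x,\cdot)$, and put
\[
m(x)=Qg(x),\qquad Z=|g(Y)-m(x)|,\qquad s(x)=\max\{\mu,\E_xZ\},\qquad r=\frac{P(x,Y)}{Q(x,Y)}.
\]
With $\Phi(u)=(1+u)\ln(1+u)-u$, define
\[
V(x)=s(x)\,\E_x\Phi\Bigl(\frac{Z}{s(x)}\Bigr),\qquad
\rho(t)=\min_x\bigl(s(x)+|t-m(x)|\bigr),\qquad
\Lambda=\int_0^{2\tau}\frac{dt}{\rho(t)}.
\]
Here $V(x)$ measures the jump from $x$, and $\Lambda$ counts the levels needed to detect all jumps. The next lemma is a discrete form of Tanaka's local time argument. The one after it bounds the number of levels by the memory.

\begin{lemma}\label{levels}
$\E_\nu V\le\frac12\Lambda\,\E_\nu|Qg-g|$.
\end{lemma}

\begin{proof}
For a level $t$, let $G_t(x)=\E_x|g(Y)-t|-|m(x)-t|$. Since $\nu$ is stationary for $Q$,
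\begin{equation}\label{tanaka}
\E_\nu G_t=\E_\nu\bigl(|g-t|-|m-t|\bigr)\le\E_\nu|Qg-g|.
\end{equation}
We have $G_t(x)=2\E_x(g(Y)-t)_+$ for $t\ge m(x)$, and $G_t(x)=2\E_x(t-g(Y))_+$ for $t\le m(x)$. Since $\rho(t)\le s(x)+|t-m(x)|$,
\[
\int_0^{2\tau}\frac{G_t(x)}{\rho(t)}\,dt\ \ge\ 2\,\E_x\int_0^Z\frac{Z-u}{s(x)+u}\,du\ =\ 2V(x).
\]
Average over $x\sim\nu$ and apply \eqref{tanaka}.
\end{proof}

\begin{lemma}\label{count}
If $\epsilon\le1/2$, then $\Lambda\le C\,\K(P,J)$.
\end{lemma}

\begin{proof}
Let $I=\lceil\log_2J\rceil$, $\kappa_i=\kappa(P,2^{-2^i})$ and $R_i=2^{2^{i+1}+1}$. Closeness and the inequality $v^2/2\le e^v-1$ for $v\ge0$ give $\E_xr^2\le1+4\epsilon^2\le2$.

Consider the closed interval with center $m(x)$ and radius $R_is(x)$. By Markov's inequality, $g$ falls outside it with probability at most $1/R_i$ under $Q(x,\cdot)$. By Cauchy--Schwarz, it does so with probability at most $\sqrt{2/R_i}=2^{-2^i}$ under $P(x,\cdot)$. Disjoint intervals have disjoint preimages under $g$. So, as $x$ varies, at most $\kappa_i$ of these intervals are pairwise disjoint. Choosing right endpoints greedily gives a set $S_i$ of at most $\kappa_i$ points that meets all of them.

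Let $d_i(t)$ be the distance from $t$ to $S_i$. Then $d_i(t)\le|t-m(x)|+R_is(x)$ for every $x$, so
\begin{equation}\label{dist}
d_i(t)\le R_i\,\rho(t).
\end{equation}
Given $t$, let $i$ be the first index below $I$ with $d_{i+1}(t)>(1+2^{-i})d_i(t)$, and let $i=I$ if there is none. Assign $t$ to the pair $(i,c)$, where $c$ is the point of $S_i$ nearest to $t$. Since $R_1=32$,
\[
|t-c|=d_i(t)\le d_1(t)\prod_{j\ge1}(1+2^{-j})\le96\,\rho(t).
\]
We bound the contribution of each pair to $\Lambda$ by using
\[
\int_{-U}^U\frac{du}{\max\{|u|/96,\,a\}}\le192\bigl(1+\ln(U/a)\bigr)\qquad(U\ge a>0).
\]

Suppose $i<I$, and let $\gamma$ be the distance from $c$ to $S_{i+1}$. Every $t$ assigned to $(i,c)$ satisfies
\[
\gamma\ge d_{i+1}(t)-d_i(t)>2^{-i}|t-c|,\qquad
\gamma\le d_i(t)+d_{i+1}(t)\le2d_{i+1}(t)\le2R_{i+1}\rho(t).
\]
Taking $U=2^i\gamma$ and $a=\gamma/(2R_{i+1})$, the pair contributes $O(2^i)$.

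If $i=I$, we use $\rho\ge\mu$ and the fact that $t$ ranges over an interval of length $2\tau$. Taking $U=2\tau$ and $a=\mu$, the pair contributes $O(J)=O(2^I)$. Summing over all pairs gives $\Lambda=O(\sum_{i\le I}2^i\kappa_i)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{perturb}]
Let $\Gamma=\E_\nu|(Q-P)g|$. By \eqref{poisson}, $Qg-g=(Q-P)g-(\varphi-\mu)$. The left side has mean zero under $\nu$, so
\begin{equation}\label{gamma}
|\E_\nu\varphi-\mu|\le\Gamma,\qquad
\E_\nu|Qg-g|\le\Gamma+\E_\nu\varphi+\mu\le2(\Gamma+\mu).
\end{equation}
Since $\E_xr=1$, we have $|(Q-P)g(x)|\le\E_x\bigl[|r-1|Z\bigr]$. Apply Young's inequality $uv\le\Phi(u)+e^v-1$ with $u=Z/s(x)$ and $v=|r-1|/\epsilon$. By closeness,
\[
|(Q-P)g(x)|\le\epsilon\bigl(V(x)+2s(x)\bigr).
\]
If $s(x)=\E_xZ$, Jensen's inequality gives $V(x)\ge\Phi(1)s(x)\ge s(x)/3$. Hence $s(x)\le\mu+3V(x)$ in all cases. Lemma \ref{levels} and \eqref{gamma} now give
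\[
\Gamma\le\epsilon\,(7\,\E_\nu V+2\mu)\le7\epsilon\Lambda(\Gamma+\mu)+2\epsilon\mu.
\]
For $C$ large enough, the hypothesis gives $\epsilon\le1/2$ and, by Lemma \ref{count}, $7\epsilon\Lambda\le1/2$. Thus $\Gamma\le\epsilon(14\Lambda+4)\mu$, which proves the first claim.

For the second claim we may assume that its right side is at most $1$. Apply the first claim and \eqref{simple} to the indicator of a set or of its complement, whichever has $\mu\ge1/2$.
\end{proof}

\noindent\textbf{Remark (optimality).} Take $n\ge2$ states in a line, called wells, and let $d\ge\log_2n$. From each well, a path of $d$ steps leads to each neighboring well. Each step is taken with probability $1/16$, and otherwise the chain goes back to, or stays at, the well where the path began. Every state moves to a single well with probability at least $7/8$, so $\kappa(P,1/4)\le n$. Also $\log\tau=O(d)$, and the wells have equal stationary masses totaling at least $7/8$.

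Now multiply the rightward step probabilities by $1+\epsilon$, where $\epsilon=1/(nd)$. By flow balance, the mass of well $j$ becomes proportional to $(1+\epsilon)^{dj}$, a change of constant size in total variation. So the order $\kappa\log\tau$ cannot be improved.

\medskip
\noindent\textbf{Remark (low rank).} We have $\kappa(P,1/4)\le\frac43\sum_y\max_xP(x,y)\le\frac43\operatorname{rank}P$. The second inequality holds because every row is a combination, with coefficients in $[-1,1]$, of a basis of rows of maximal volume. A $\gamma$-discounted occupancy distribution is the stationary distribution of the chain restarted with probability $1-\gamma$. Hence, for any $P$, an entrywise relative error $\epsilon$ changes it by $O(\epsilon\operatorname{rank}(P)\log\frac2{1-\gamma})$. The standard simulation lemma \cite{ks} gives $O(\epsilon/(1-\gamma))$.

\subsection{Uniform Convergence Bound}

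Set $J=3+2N\log_2(1/\sigma)$ and $\K_L(\eta)=\K(P_\eta^L,J)$. By \eqref{simple},
\[
N\le\K_L(\eta)\le4J\,\kappa(P_\eta^L,1/4).
\]

\begin{theorem}[Uniform Convergence Theorem]\label{uniform}
Assume (A.1) and (A.2). With probability at least $1-\delta$, the following holds simultaneously for all mechanisms $\eta$, all $L\ge1$, all predictors $f$ and all nonnegative losses. If
\[
\mathcal E:=C\,L\,\K_L(\eta)\sqrt{\frac{N\ln(2N|\BB||\HH|/\delta)}{\sigma^2\omega T}}\le1,
\]
then $|\widehat{\err}(\eta,f)-\err(\eta,f)|\le\mathcal E\cdot\err(\eta,f)$.
\end{theorem}

The proof first estimates the individual rules, then compares the $L$-step matrices, and finally applies Theorem \ref{perturb}.

\begin{proof}
Let $\beta=C_0\sqrt{\ln(2N|\BB||\HH|/\delta)/(\sigma^2\omega T)}$, where $C_0$ is a large constant. If $C$ is much larger than $C_0$, then $\mathcal E\le1$ implies $NL\beta\le1/2$. In particular, we may assume $\beta\le1/2$.

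Fix an agent $i$ and a pair in $\BB\times\HH$. In each round $t\ge2$, the agent visits this pair with conditional probability at least $\sigma\omega$. So it makes at least $n_0=\sigma\omega(T-1)/2$ visits, except with probability $e^{-n_0/4}$.

Its responses at successive visits can be read off an i.i.d.\ sequence drawn in advance. Consider a response of probability $p\ge\sigma$. By the maximal form of the Chernoff bound, its frequency among the first $n$ terms is within $\beta p/2$ of $p$ for all $n\ge n_0$, except with probability $2e^{-n_0\sigma\beta^2/12}$. By a union bound, with probability at least $1-\delta$,
\begin{equation}\label{local}
|p_i/\hat p_i-1|\le\beta\quad\text{entrywise, for all }i.
\end{equation}
The rest of the proof uses only \eqref{local}.

Fix $\eta$, $L$ and a starting profile. Run the fitted system for $L$ rounds. In each round, reveal the feedback and then the agents' responses one at a time. The likelihood ratio of the true system to the fitted one is a martingale starting at $1$, and it changes only at the $NL$ responses. It is at most $(1+\beta)^{NL}\le e$, so its increments are at most $e\beta$ in absolute value. Let $r$ be its final value and let $\epsilon=4\beta\sqrt{NL}$. The Azuma--Hoeffding bound gives
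\[
\E\,e^{|r-1|/\epsilon}\le2\exp\Bigl(\frac{NLe^2\beta^2}{2\epsilon^2}\Bigr)=2e^{e^2/32}<3.
\]
The conditional mean of $r$ given the final profile is the corresponding ratio of entries of $P_\eta^L$ and $\hat P_\eta^L$. By Jensen's inequality, $\hat P_\eta^L$ is $\epsilon$-close to $P_\eta^L$.

All entries of $P_\eta^L$ are at least $\sigma^N$. Hence its mixing time is at most $2\sigma^{-N}$, and $\pi_\eta(b)\ge\sigma^N$ for every $b$. Theorem \ref{perturb} therefore applies to the indicator of $b$ with our choice of $J$, and gives
\[
|\hat\pi_\eta(b)/\pi_\eta(b)-1|=O\bigl(\beta\sqrt{NL}\,\K_L(\eta)\bigr).
\]
Also $|\hat M_h/M_h-1|=O(N\beta)$ entrywise. Since $N\le\K_L(\eta)$, every term of \eqref{risk} is estimated with relative error at most $\mathcal E$.
\end{proof}

\noindent\textbf{Remark.} For losses in $[0,1]$, if $\mathcal E\le\epsilon\le1$ for every mechanism in the class, then the plug-in minimizer has excess risk at most $2\epsilon$. No covering number is needed. In the example of Section \ref{example}, $\K_1=O(N)$, which gives the bound $O(N^3\log N)$ stated there.

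\section{Sample Complexity under Limited Feedback}

We now bound the memory in terms of the design of the platform. Call a mechanism \emph{$(q,k)$-limited} if it has the following form. As an arbitrary random function of the profile, it makes a \emph{selection}. This consists of a public signal $a$ among $q$ values, a set of at most $k$ agents, and the feedback of those agents. Every other agent $i$ independently receives feedback from a distribution that depends only on $i$ and $a$. For instance, an auction that fills $k$ slots and shows the losers one of $q$ price reports is $(q,k)$-limited, whatever its ranking and payment rules.

Let $\lambda\in(0,1)$ be a rate at which individual agents forget.
\begin{itemize}
\item[(A.3)] $\|p_i(\cdot\mid b,h)-p_i(\cdot\mid\tilde b,h)\|_{TV}\le\lambda$ for all $i$, all $b,\tilde b\in\BB$ and all $h\in\HH$.
\end{itemize}
By (A.1), this always holds with $\lambda=1-\sigma$. It does not make the joint chain mix quickly: the example is $(2,0)$-limited and satisfies (A.3) for every $\lambda$. Put
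\[
w=q\sigma^{-k},\qquad\alpha=\frac{\ln w}{\ln(1/\lambda)}.
\]

\subsection{Upper Bound}

\begin{theorem}\label{upper}
Assume (A.1)--(A.3), and let $N\ge2$ and $0<\epsilon\le1$. There is a constant $C'$, depending only on $\sigma,\lambda,q,k$, such that if
\[
T\ge C'\,\frac{N^{1+\max\{\alpha,2\}}\,\ln^4N\,\ln(2N|\BB||\HH|/\delta)}{\omega\epsilon^2},
\]
then, with probability at least $1-\delta$, the plug-in risk has relative error at most $\epsilon$ for all $(q,k)$-limited mechanisms, all predictors and all nonnegative losses.
\end{theorem}

The reason is that only the recent signals can be read reliably from the population. The following lemma makes this precise.

\begin{lemma}\label{memory}
Let $\eta$ be $(q,k)$-limited. Let $d\ge2$ and $n\ge1$, and suppose that $\theta=\lambda^n/\sigma$ satisfies $\theta\le1$ and $N\theta^2\le\sigma d/8$. Then $\kappa(P_\eta^L,2^{-d})\le12\,w^{n+1}$ for every $L>n$.
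\end{lemma}

\begin{proof}
Write $P=P_\eta$. Let $M^{z}$ be the transition matrix under a fixed selection $z$. Let $M^a$ be the one under signal $a$ with no agent singled out. These are products over the agents, and each factor has entries at least $\sigma$. The matrix $U=\sigma^{-k}\sum_aM^a$ has row sums $w$ and dominates every $M^z$ entrywise, so it also dominates $P$.

Fix a reference profile $o$. Suppose that some row of $P^L$ gives mass at least $1-2^{-d}$ to a set $A$. We show that $U^{n+1}(o,A)\ge1/12$. The lemma follows, because this row of $U^{n+1}$ has total mass $w^{n+1}$.

By averaging, some $x$ has $P^{n+1}(x,A)\ge1-2^{-d}$. Let $F=\{b:P(b,A^c)\le2^{1-d}\}$. By Markov's inequality,
\[
U^n(x,F)\ge P^n(x,F)\ge1/2.
\]

Fix signals $a_1,\dots,a_n$, and let $\nu_x$ and $\nu_o$ be the rows of $M^{a_1}\cdots M^{a_n}$ at $x$ and $o$. These are product distributions. Their $i$-th marginals have entries at least $\sigma$, and by (A.3) they differ by at most $\lambda^n$. Thus $\nu_o^i=(1-\theta)\nu_x^i+\theta\chi_i$ for some distribution $\chi_i$. Equivalently, $\nu_o=\nu_xR$, where the kernel $R$ independently replaces each coordinate $i$, with probability $\theta$, by a draw from $\chi_i$.

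For $b\in F$, choose a selection $z$ with $M^z(b,A^c)\le2^{1-d}$. The distribution $RM^z(b,\cdot)$ is a product. Each of its factors is a mixture that gives weight $1-\theta$ to the corresponding factor of $M^z(b,\cdot)$. So its density with respect to $M^z(b,\cdot)$ has second moment at most $(1+\theta^2/\sigma)^N\le e^{d/8}$. By Cauchy--Schwarz,
\[
RM^z(b,A^c)\le\bigl(2^{1-d}e^{d/8}\bigr)^{1/2}\le5/6.
\]
Hence $RU(b,A)\ge1/6$ for all $b\in F$, and so $(\nu_oU)(A)\ge\nu_x(F)/6$. Multiplying by $\sigma^{-kn}$ and summing over the signal sequences gives $U^{n+1}(o,A)\ge U^n(x,F)/6\ge1/12$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
For $2\le d\le2J=O(N)$, let $n(d)$ be the least $n$ allowed by Lemma \ref{memory}. Then $\lambda^{-n(d)}=O(\sqrt{N/d})$, so $w^{n(d)}=O((N/d)^{\alpha/2})$. Take $L=n(2)+1=O(\ln N)$. The lemma gives
\[
\K_L(\eta)=O\Bigl(\sum_{i\le\lceil\log_2J\rceil}2^i(N/2^i)^{\alpha/2}\Bigr)=O\bigl(N^{\max\{\alpha,2\}/2}\ln N\bigr).
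\]
Substitute this into Theorem \ref{uniform}.
\end{proof}

\subsection{Lower Bound}

In the lower bound, the learner starts from a fixed profile and may choose the feedback freely for $T$ rounds. It \emph{succeeds} if, with probability at least $3/4$, it outputs a member of the given mechanism class whose risk is within $1/10$ of the best in that class.

\begin{theorem}\label{lower}
Fix $q\ge2$, $\lambda\in(0,1)$ and $\zeta>0$. Let $\sigma=(1-\lambda)/(q+1)$ and $\alpha=\ln q/\ln(1/\lambda)$. The following hold for all large $N$.
\begin{enumerate}
\item[(a)] There are a class of $(q,0)$-limited mechanisms with $|\HH|=q$ and a loss in $[0,1]$ such that succeeding on all populations of binary agents satisfying (A.1) and (A.3) requires $T\ge N^{1+\alpha-\zeta}$.
\item[(b)] There are a class of mechanisms with private binary feedback and a loss in $[0,1]$ such that succeeding on all populations of binary agents with transition probabilities at least $1/4$ requires $T\ge e^{\Omega(N)}$.
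\end{enumerate}
\end{theorem}

Uniformly random feedback satisfies (A.2) with $\omega=1/q$. So, for this $\sigma$, part (a) and Theorem \ref{upper} give the minimax rate $N^{1+\alpha+o(1)}$ whenever $\alpha\ge2$, that is, whenever $q\lambda^2\ge1$.

The proof stores a counter in half of the population and uses it to amplify small biases in the other half.

\begin{proof}
\emph{Step 1: a counter amplifies biases.} Let $K=K(N)\to\infty$, $n=\lceil N/2\rceil$ and $\beta=2\sqrt e/(K\sqrt n)$. Take $n$ \emph{coin agents}, which ignore their past and their feedback. Coin agent $i$ plays $y_i\in\{\pm1\}$ with mean $\beta\xi_i$, where $\xi\in\{\pm1\}^n$ is unknown. The rules of the other agents do not depend on $\xi$.

For $v\in\{\pm1\}^n$, consider a counter $c\in\{0,\dots,K-1\}$. At each update it moves up with probability $\frac12(1+\sin(\langle v,y\rangle/\sqrt n))$ and down otherwise, except that it always moves inward from an endpoint. Let $s=\langle v,\xi\rangle/n$, and write $\cos(n^{-1/2})+\mathrm i\beta\sin(n^{-1/2})=\varrho e^{\mathrm i\phi}$. Then $\varrho^n\to e^{-1/2}$ and $\phi=(1+o(1))\beta/\sqrt n$. The mean step at interior points is
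\[
u=\operatorname{Im}\E\,e^{\mathrm i\langle v,y\rangle/\sqrt n}=\varrho^n\sin(\phi ns)=\frac{2s+o(1)}K,
\]
uniformly in $s$. Consecutive interior stationary masses have ratio $(1+u)/(1-u)$, and the endpoints have mass $O(1/K)$. So the stationary mean of the loss $1-c/K$ is
\begin{equation}\label{ideal}
1-\psi(4s)+o(1),\qquad\text{where }\psi(t)=\frac{\int_0^1xe^{tx}\,dx}{\int_0^1e^{tx}\,dx}.
\end{equation}
The function $\psi$ is increasing, and $\psi(4)-\psi(2)>0.11$.

Suppose that we have mechanisms $\eta_v$ whose risks are given by \eqref{ideal}. A successful learner must output a $v$ with $s>1/2$ with probability at least $3/4$. Hence $\E s\ge1/8$ when $\xi$ is uniform. Flipping $\xi_i$ changes the law of the log by a Kullback--Leibler divergence of at most $3T\beta^2$. By Pinsker's inequality, $\E v_i\xi_i\le2\beta\sqrt T$ for each $i$. Therefore
\begin{equation}\label{need}
T\ge\frac1{256\beta^2}=\Omega(NK^2).
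\end{equation}

It remains to build the mechanisms. We use a standard consequence of the Poisson equation. If some state of a finite chain is hit from every start in expected time at most $H$, then the expected average of a $[0,1]$-valued function over $R$ steps is within $2H/R$ of its stationary mean. Since $|u|=O(1/K)$, the counter has $H=O(K^2)$.

\medskip
\emph{Step 2: private feedback.} Let each of the other $n'=\lfloor N/2\rfloor$ agents copy its feedback bit with probability $3/4$. Let $K=\lceil e^{N/400}\rceil$. By the Gilbert--Varshamov bound, there are $K$ words in $\{0,1\}^{n'}$ at pairwise distance at least $n'/3$.

Mechanism $\eta_v$ decodes these agents' behaviors to the index $c$ of the nearest word, updates $c$, and sends the new word as feedback. The loss is $1-c/K$. By Hoeffding's inequality, decoding fails with probability at most $Ke^{-n'/24}$ per round. So with probability $1-o(1)$ there is no failure in $K^3$ consecutive rounds. Averaging the loss over these rounds, from a stationary start, gives \eqref{ideal}. Now \eqref{need} proves (b).

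\medskip
\emph{Step 3: the population records public signals.} For (a), every agent receives the same signal $a\in\{0,\dots,q-1\}$. Fix $\lambda'\in(0,\lambda)$. Consider the power series $S$ with integer coefficients in $[-q,q]$ and $S(0)\ne0$. They form a compact family, and none vanishes identically on $[\lambda',\lambda]$. Hence there are finitely many points $\lambda_j\in[\lambda',\lambda]$ and a constant $c_0>0$ such that $\max_j|S(\lambda_j)|\ge c_0$ for all such $S$.

Divide the other $n'$ agents as evenly as possible among the types $j$. An agent of type $j$ keeps its behavior with probability $\lambda_j$. Otherwise it draws a uniform number in $[0,1]$, and plays $1$ if this number is at most $(a+1)/(q+1)$ and $0$ if not. Assumptions (A.1) and (A.3) hold.

For a signal history $a_0,a_1,\dots$, listed from the most recent and padded with zeros, put
\[
m_j=(1-\lambda_j)\sum_{t\ge0}\lambda_j^t\,\frac{a_t+1}{q+1}.
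\]
Let $W$ satisfy $\lambda'^{\,W}\ge N^{-1/2}\ln^4N$. By the choice of the $\lambda_j$, two histories that differ in their $W$ most recent signals have vectors $(m_j)$ at distance $\Omega(N^{-1/2}\ln^4N)$ in the maximum norm.

Let $t_0=\lceil\ln^2N\rceil$, and consider any round after the first $t_0$. For each type $j$, lag $t<t_0$ and value $a$, take the fraction of type-$j$ agents whose last draw occurred at lag $t$ and was at most $(a+1)/(q+1)$. Except with probability $e^{-\Omega(\ln^2N)}$, all these fractions are within $N^{-1/2}\ln N$ of their means, and every one of these agents has drawn within the last $t_0$ rounds.

This event does not involve the signals. When it holds, the fraction of type-$j$ agents playing $1$ is within $O(N^{-1/2}\ln^3N)$ of $m_j$, however the signals were chosen. Picking the history with the nearest vector $(m_j)$ therefore recovers the last $W$ signals from the current profile. We call these signals the \emph{window}.

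\medskip
\emph{Step 4: the window holds a counter.} Fix an integer $d\ge1$, and let $K=q^{dD}$, where $D$ is chosen below. Each update of the counter is broadcast as a \emph{frame} with three parts:
\begin{itemize}
\item the marker $01^{d+1}$;
\item a $0$, followed by a bit giving the direction of the update;
\item the $D$ base-$q^d$ digits of the new value, least significant first, each written as a $0$ followed by $d$ symbols.
\end{itemize}
A frame has length $F=d+4+D(d+1)$. Put $W=F+d+1$, and take $D$ as large as Step 3 allows. Call a window \emph{valid} if it occurs in a sequence of frames describing legal updates.

A run of $d+1$ ones occurs only in a marker, so a valid window determines the position within the current frame. It also determines the value $c$ of the last completed frame. Indeed, suppose that $j$ new digits have been completed. Together with the direction, they determine the $j$ lowest digits of $c$, and the other digits of $c$ are still in the window. The next symbol is therefore determined by the window, except for the direction bit.

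Mechanism $\eta_v$ decodes the window. If the window is valid, it broadcasts the next symbol, choosing the direction as in Step 1. If not, it broadcasts a uniformly random symbol. The loss is $1-c/K$ on valid windows and $1$ otherwise.

With perfect decoding, the windows form a Markov chain in which the valid windows are a closed set. From any start, this set is reached within $W$ rounds with probability at least $q^{-W}$. After that, the counter is updated once per frame. So the window that ends an update from $1$ to $0$ is hit in expected time $O(Wq^W+FK^2)=N^{O(1)}$, and the stationary loss is \eqref{ideal}.

Now start the real system in stationarity, wait $t_0$ rounds, and couple it to this chain for $R$ further rounds, where $R$ is a sufficiently large power of $N$. By Step 3, the coupling fails with probability at most $Re^{-\Omega(\ln^2N)}=o(1)$. Averaging the loss over these rounds shows that the risk of $\eta_v$ is \eqref{ideal}.

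Finally, $W=(1-o(1))\ln N/(2\ln(1/\lambda'))$, so
\[
K^2=N^{\frac d{d+1}\cdot\frac{\ln q}{\ln(1/\lambda')}-o(1)}.
\]
Taking $d$ large and $\lambda'$ close to $\lambda$, we obtain (a) from \eqref{need}.
\end{proof}

\section{Conclusion and Future Work}

We have shown that the long-run risks of mechanisms and behavior predictors can be learned from a log exponentially shorter than the mixing time, provided that the system has limited memory. For public feedback with $q\lambda^2\ge1$, we have determined the exact exponent of the sample complexity in the number of agents.

Three questions remain. When $q\lambda^2<1$, our bounds place the exponent only between $1+\alpha$ and $3$. Our guarantees are statistical, and we give no efficient algorithm for computing the plug-in risk. Finally, they rely on the agents following the product model, and it would be useful to know which departures from that model still allow regimes that were never observed to be predicted.

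\begin{table}[ht]
\centering\small
\begin{tabular}{|c|l|}
\hline
Notation & Meaning\\ \hline
$N$, $T$ & Number of agents and length of the log\\
$\BB$, $\HH$, $p_i$ & Behavior space, feedback space and response rule of an agent\\
$\eta$, $P_\eta$, $\pi_\eta$ & Mechanism, its transition matrix and its stationary distribution\\
$\sigma$, $\omega$, $\lambda$ & Constants in (A.1), (A.2) and (A.3)\\
$\tau$ & Mixing time\\
$\kappa(P,\delta)$ & Number of messages retained by $P$ with error at most $\delta$\\
$\K(P,J)$, $\K_L(\eta)$ & Weighted memory of $P$ and of $P_\eta^L$\\
$q$, $k$ & Numbers of public signals and of individually treated agents\\
$\alpha$ & $\ln(q\sigma^{-k})/\ln(1/\lambda)$\\
$\err$, $\widehat{\err}$ & Expected risk and plug-in risk\\ \hline
\end{tabular}
\caption{Notations}\label{notation}
\end{table}

\end{document}
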